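\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{cor}{Corollary}[thm]

\newcommand{\F}{\mathbb{F}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sE}{\mathcal{E}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The Noncoherent Capacity of Finite-Field Channels with Long Random Intersymbol Interference and Worst-Case Steady Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A channel over $\F_q$ with intersymbol interference (ISI) and additive noise is considered. The impulse response occupies a fraction $\lambda$ of the block, is uniformly random among invertible responses, and is known to neither end; the error probability is averaged over it. The noise is steady: it has the same entropy rate $h$ on every window of length proportional to the block, as any stationary ergodic noise does. It is shown that the smallest capacity among all such noises is, in $q$-ary units,
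\[
\max\Big\{1-h-\lambda,\ \max_{K=1,2,\dots}\frac{K(1-h)(1-K\lambda)}{K+h}\Big\},
\]
with or without causal feedback. The minimum is attained by a non-stationary noise, for which the strong converse holds. Above an explicit value of $\lambda$, the uniform input is suboptimal, and the above rate is achieved by shift-register sequences whose recurrence carries information.

The same formula gives the capacity under every steady noise when $h+\lambda\le 1/2$, with or without feedback. It also gives the capacity without feedback under i.i.d.\ binary noise when $1/2<\lambda<2/3$ and the crossover probability is small enough.
\end{abstract}

\section{Introduction}

Channel state information (CSI) at the receiver is usually justified by training, whose cost vanishes with the blocklength. This justification fails when the number of unknown parameters is proportional to the blocklength, as in a multipath channel whose delay spread is a fixed fraction of its coherence time. Learning the channel then competes with learning the message.

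For discrete channels with additive noise, feedback does not increase the capacity \cite{Alajaji}. Loyka and Charalambous \cite{LC} studied a compound version in which the noise is preceded by invertible intersymbol interference (ISI). The ISI depth may be unbounded over the uncertainty set, and the state is given to the receiver. The ISI does not appear in their capacity formula: only the entropy rate of the noise matters, the uniform input is optimal, and feedback is useless. We ask what remains of this when the ISI is long and the receiver does not know it.

ISI of fixed depth is covered by the results on compound finite-state channels \cite{LT}\cite{SP}, where it can be learned at no cost in rate. The closest finite-field model with many unknowns is the matrix channel of \cite{SKK}, where training is also suboptimal. There the transfer matrix is unstructured and the noise has fixed rank, which gives a symmetry that convolution lacks. For Gaussian multipath channels, the high-SNR pre-log is known \cite{KS}, and in the wideband limit noise-like signals fail while frequency-shift keying succeeds \cite{TT}\cite{MG}. In \cite{WJH}, information is placed in the zeros of the input polynomial, which survive an unknown convolution. We are not aware of an exact capacity result at a fixed nonzero noise level for unknown ISI of length proportional to the block.

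In this paper, such a result is obtained over finite fields. The impulse response is uniformly random and has length $\lambda n$, where $n$ is the blocklength. The noise is \emph{steady}, i.e.\ it has entropy rate $h$ on all windows of length proportional to $n$. Standard random coding gives the rate $1-h-\lambda$, which pays in full for every tap and is useless when $\lambda\ge 1-h$. We show that the rate $C^*$ displayed in the abstract, which is positive for all $\lambda,h<1$, is achievable under every steady noise. The scheme is a finite-field relative of frequency-shift keying and of pilot-aided multicarrier transmission. It places information in the poles of the input, and the receiver learns the channel only at those poles.

Next, we construct a non-stationary steady noise under which no higher rate is achievable, even with feedback. Thus $C^*$ is exactly the worst-case capacity over steady noises. Finally, we show that $C^*$ is the capacity under every steady noise when $h+\lambda\le1/2$, and the no-feedback capacity under weak i.i.d.\ binary noise when $1/2<\lambda<2/3$. It is not the capacity under every steady noise in general: without the receiver CSI, the entropy rate no longer determines the capacity.

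Section II gives the model. Section III proves achievability without feedback and Section IV the converse with feedback. Other noise distributions are treated in Section V and examples in Section VI. The lemmas and the binary result are proved in the Appendix.

\section{Channel Model}

Let $\F=\F_q$, $0<\lambda<1$ and $\ell=\lceil\lambda n\rceil$. The channel is
\[
y_k=\sum_{i=0}^{\ell-1}a_ix_{k-i}+\xi_k,\qquad 0\le k<n,
\]
with $x_k=0$ for $k<0$. Identifying a word with the polynomial $\sum_k x_kt^k$, this reads
\begin{equation}\label{eq.model}
y=ax+\xi \pmod{t^n}.
\end{equation}
The state $a$ is uniform on $\sS=\{a:\deg a<\ell,\ a_0\ne0\}$, the set of responses for which $x\mapsto ax$ is one-to-one. Neither end knows $a$. The noise distribution $p_\xi$ is known and may depend on $n$. The state, the noise and the equiprobable message $w$ are independent. The error probability is averaged over all three, whereas \cite{LC} maximizes it over the state.

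The capacity is denoted by $C_{NFB}$ when $x$ depends on $w$ only, and by $C_{FB}$ when $x_k$ may also depend on $y_0,\dots,y_{k-1}$. In both cases the input is a function $x(w,y)$, and
\begin{equation}\label{eq.law}
\Pr\{y|w\}=p(y|x(w,y)),\qquad p(y|x)=\frac1{|\sS|}\sum_{a\in\sS}p_\xi(y-ax).
\end{equation}

\textit{Notations}: Logarithms are to base $q$ and intervals consist of integers. The \emph{components} of a set of integers are its maximal intervals. The restriction of $z$ to $J$ is $z|_J$, and $\F^I$ is the space of words supported in $I$. The space of polynomials of degree less than $d$ is $P_d$. For subspaces $A,B\subset\F[t]$, $AB$ is the span of all products. Products involving a word of length $n$ are reduced modulo $t^n$. The support of a subspace is the union of the supports of its elements. The order $v(z)$ is the index of the first nonzero coefficient of $z$, with $v(0)=\infty$. The set of orders of the nonzero elements of a subspace $A$ is $v(A)$; note that $|v(A)|=\dim A$.

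\begin{defn}
Let $0<h<1$. The noise is \emph{$h$-steady} if
\[
-\frac1{|J|}\log p(\xi|_J)\to h\quad\text{in probability}
\]
for every sequence of intervals $J\subset[0,n)$ with $\liminf|J|/n>0$.
\end{defn}

Every stationary ergodic noise of entropy rate $h$ is $h$-steady, by the Shannon--McMillan theorem. For steady noise, $\xi|_J$ has a \emph{typical set}: its probability tends to one, and each of its $q^{h|J|+o(n)}$ elements has probability $q^{-h|J|+o(n)}$. Throughout, $c=1-h$ and
\begin{equation}\label{eq.Cstar}
R_K=\frac{Kc(1-K\lambda)}{K+h},\qquad C^*=\max\Big\{c-\lambda,\ \max_{K\ge1}R_K\Big\},
\end{equation}
where $K$ is an integer. Equivalently, $R_K$ solves
\begin{equation}\label{eq.RK}
R_K=c-cK\lambda-hR_K/K.
\end{equation}

\section{Capacity without Feedback}

\begin{thm}\label{thm.ach}
For the channel \eqref{eq.model} with any $h$-steady noise, $C_{NFB}\ge C^*$.
\end{thm}

The idea is that a linear recurrence satisfied by $x$ is also satisfied by $ax$ once the transient has passed. Let $2\le m\le g\le n$, and let $\sB$ be the set of monic irreducible polynomials of degree $m$, so that $q^m/(2m)\le|\sB|\le q^m$. For $b\in\sB$, let
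\[
\sC_b=\{z\in\F^g:\ (bz)_k=0 \text{ for } m\le k<g\}
\]
be the $m$-dimensional space of shift-register sequences with recurrence $b$.

\begin{lemma}\label{lem.list}
Fix $K\ge1$. Let $b$ be uniform on $\sB$ and, given $b$, let $z$ be uniform on $\sC_b^K$. Let $\xi$ be independent of them and take values in $T_1\times\dots\times T_K$, where $T_i\subset\F^g$ and $|T_i|\le q^{g-m-m/K}$. Then one can compute from $z+\xi$ a list of at most $n^{3(K+1)}$ pairs that contains $(b,z)$ with probability $1-O(1/n)$.
\end{lemma}
\begin{proof}
See Appendix. The proof combines the small-bias property of shift-register sequences \cite{AGHP} with the orthogonality argument of the large sieve \cite{Montgomery}. Its second half is a form of the duality of universal hashing \cite{TH}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.ach}]
Let $T$ be the typical set of $\xi$. Draw $q^{nR}$ independent uniform codewords, and decode to the unique $x$ with $y-a'x\in T$ for some $a'\in\sS$. Since $a'x$ is uniform for each $a'$, the error probability is at most $o(1)+q^{nR+\ell-n}|T|$. Hence all rates below $c-\lambda$ are achievable.

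Now suppose that $R_K>\max\{0,c-\lambda\}$. By \eqref{eq.RK}, $R_K/K<\lambda$. Fix $0<\mu<R_K/K$ and set
\[
m=\lfloor\mu n\rfloor,\quad g=\Big\lfloor\frac{n-K\ell+m}{K}\Big\rfloor,\quad \tau_i=(i-1)(\ell+g)-m,\quad J_i=[\tau_i+\ell,\tau_{i+1}).
\]
The windows $J_1,\dots,J_K$ lie in $[0,n)$ and have length $g$. The condition $\mu<R_K/K$ is equivalent to $(K+1)\mu<c(1-K\lambda+\mu)$. For large $n$, the typical sets $T_i$ of $\xi|_{J_i}$ therefore satisfy the size condition of Lemma \ref{lem.list}. Conditioning the noise on these sets changes the error probability by $o(1)$.

To parameters $b\in\sB$ and $u_2,\dots,u_K\in P_m$, associate the input
\begin{equation}\label{eq.input}
x=\frac{1+\sum_{i=2}^Kt^{\tau_i}u_i}{b}\pmod{t^n}.
\end{equation}
For $z=ax$, the word $bz=a+\sum_it^{\tau_i}au_i$ vanishes on each $[\tau_i+\ell+m,\tau_{i+1})$. Hence $z_i=z|_{J_i}\in\sC_b$.

If $\deg\phi<j+m$, the series $\phi/b$ vanishes on $[j,j+m)$ if and only if $b$ divides $\phi$, and it then vanishes from position $j$ on. Consequently, $(z_1,\dots,z_K)$ depends on $a$ only through $a\bmod b$, and $z_1$ determines $a\bmod b$. If this residue is nonzero, then $z_i$ determines $u_i$ once $u_2,\dots,u_{i-1}$ are known, since $b$ is irreducible. For each $b$ we thus have a bijection
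\[
(a\bmod b\ne0,\ u_2,\dots,u_K)\ \longleftrightarrow\ (z_1\ne0,\ z_2,\dots,z_K)\in\sC_b^K.
\]

Draw $q^{nR}$ codewords \eqref{eq.input} with independent uniform parameters. Since $|\sS|\ge q^\ell/2$, it suffices to bound the error probability when $a$ is uniform on $P_\ell$. Then $(b,z_1,\dots,z_K)$ is within total variation $q^{-m}$ of the distribution in Lemma \ref{lem.list}. The lemma and the bijection give a list of polynomially many parameter tuples that contains the transmitted one with probability $1-o(1)$. There are $q^{Km-o(n)}$ tuples in all, so another codeword is on the list with probability at most $q^{nR-Km+o(n)}$. All rates below $K\mu$ are therefore achievable.
\end{proof}

\begin{remark}\label{rem.uniform}
The uniform input gives only $I(X;Y)\le n\max\{c-\lambda,0\}+o(n)$. Indeed, let $j\le\min\{\ell-1,(c-\epsilon)n\}$ and reveal $X$ and all taps except $a_1,\dots,a_j$. There are at most $q^{j-i+1}$ tap differences of order $i$, and each is consistent with typical noise with probability at most $|T|q^{i-n}$. The $j$ taps can thus be decoded, so $H(Y|X)\ge j+hn-o(n)$. In particular, the uniform input is suboptimal under every steady noise whenever $C^*>c-\lambda$.
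\end{remark}

\section{Capacity with Feedback}

The main result is that Theorem \ref{thm.ach} cannot be improved, even with feedback.

\begin{thm}\label{thm.conv}
For all $q$ and $0<\lambda,h<1$, there is an $h$-steady noise under which
\[
C_{FB}=C_{NFB}=C^*.
\]
Under this noise, the error probability tends to one at every rate above $C^*$, with or without feedback.
\end{thm}

\begin{cor}
The minimum of $C_{NFB}$ and the minimum of $C_{FB}$ over all $h$-steady noises both equal $C^*$.
\end{cor}

To construct the noise, divide $[0,n)$ into $G=\lceil\sqrt n\rceil$ intervals $\Delta_i$ of nearly equal length, called cells. Form $T_i\subset\F^{\Delta_i}$ by including each word independently with probability $q^{-c|\Delta_i|}$. The noise is uniform on $T=\prod_iT_i$. For an input $x$ and a finite-dimensional subspace $A\subset\F[t]$, define
\[
f(A)=\dim A-c|\supp(xA)|,\qquad f^*(x)=\max_{A\subset P_\ell}f(A)\ge0.
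\]
Three lemmas are needed; they are proved in the Appendix. The first uses the moment method for upper tails, as in \cite{JOR}. The third is a classical fact about spaces of polynomials.

\begin{lemma}\label{lem.noise}
With probability tending to one, every $|T_i|$ is within a factor $2$ of $q^{h|\Delta_i|}$, and for all $x,y$,
\[
|\{a\in P_\ell:\ y-ax\in T\}|\le(3n)^Gq^{f^*(x)+1}.
\]
\end{lemma}

\begin{lemma}\label{lem.shift}
Let $A_0\subset P_\ell$ attain $f^*(x)$. Then $f(A_0P_j)$ is nondecreasing and $\dim A_0P_j$ is concave in $j\ge1$.
\end{lemma}

\begin{lemma}\label{lem.fill}
Let $B\subset P_d$ be a subspace of codimension $k$ that has greatest common divisor $1$ and contains a polynomial of degree $d-1$. Then $BP_{k+1}=P_{d+k}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm.conv}]
For each large $n$, fix sets $T_i$ as in Lemma \ref{lem.noise}. Then $-\log p(\xi|_J)=h|J|+O(\sqrt n)$ for every interval $J$, so the noise is $h$-steady and Theorem \ref{thm.ach} applies. Moreover,
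\begin{equation}\label{eq.pmax}
p(y|x)\le q^{f^*(x)-\ell-hn+o(n)}.
\end{equation}
All $o(n)$ terms in this proof are uniform in $x$. For a set $\sX$ of inputs, let
\[
\Sigma(\sX)=\sum_y\max_{x\in\sX}p(y|x).
\]
By \eqref{eq.law}, a feedback code of rate $R$ is decoded correctly with probability at most $q^{-nR}\Sigma(\F^n)$. Since $\Sigma$ is subadditive, it suffices to split the inputs into $q^{o(n)}$ classes, each with $\log\Sigma\le nC^*+o(n)$.

If $v(x)\ge n-\ell$, the distribution of $ax$ depends only on $v(x)$, so these inputs have $\Sigma\le n+1$. The inputs with $f^*(x)=0$ have $\log\Sigma\le cn-\ell+o(n)$ by \eqref{eq.pmax}. From now on, $v(x)<n-\ell$ and $f^*(x)>0$.

\textit{Step 1: Structure of an input.} Choose $A_0$ attaining $f^*(x)$, and set
\[
s=\lceil n^{3/4}\rceil,\quad L=\ell+s,\quad A=A_0P_{s+1}\subset P_L,\quad I=\supp(xA),
\]
\[
e=\dim A>s,\qquad \rho=L-e,\qquad \sigma=|I|+\rho,\qquad \Phi=c|I|+\rho=c\sigma+h\rho.
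\]
By Lemma \ref{lem.shift}, $f^*(x)\le f(A)=L-\Phi$, so that
\begin{equation}\label{eq.pPhi}
p(y|x)\le q^{-\Phi-hn+o(n)}.
\end{equation}
Multiplication by $x$ is injective on $P_\ell$. Hence $|I|\ge\dim(A\cap P_\ell)\ge e-s$, i.e.
\begin{equation}\label{eq.sigma}
\sigma\ge\ell.
\end{equation}

Write $A=bB$, where $b$ is the greatest common divisor of $A$, normalized to have lowest coefficient $1$. Let $d-1$ be the largest degree in $B$, and set
\[
m=L-d,\quad m_0=v(b),\quad u=bx,\quad I'=\supp(uP_d)=(\supp u+[0,d))\cap[0,n).
\]
Then $\deg b\le m\le\rho$ and $I\subset I'$, and $B$ has codimension $k=\rho-m$ in $P_d$. By Lemma \ref{lem.fill}, $AP_{k+1}=bP_{d+k}$. This space has dimension $e+2k$, and the support of its product with $x$ contains $I'$. Lemma \ref{lem.shift} gives $f(AP_{k+1})\ge f(A)$, whence
\begin{equation}\label{eq.fill}
c(|I'|-|I|)\le2(\rho-m).
\end{equation}

\textit{Step 2: Classes.} Let $W=uP_d+\F^I$, $V=v(B)$ and $\Lambda=v(W)$. Put two inputs in the same class if they have the same $(d,m_0,I,I',V,\Lambda)$.

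Each of the four sets has $O(n/s)$ components. For $I$ and $I'$, every component not containing $n-1$ has length at least $s$. Since $v(B+tB)\supset V\cup(V+1)$, the number of components of $V$ is at most $\dim(B+tB)-\dim B$. This is at most $(L+1)/(s+1)$ by the concavity in Lemma \ref{lem.shift}. Likewise, $\Lambda$ has at most $1+\dim(W+tW)-\dim W$ components, which exceeds the number of components of $I$ by at most $2$.

There are thus $n^{O(n/s)}=q^{o(n)}$ classes. Fix one, $\sX$, and let $K=O(n/s)$ be the number of components of $I'$ not containing $n-1$. Summing \eqref{eq.pPhi} over all $y$ gives
\begin{equation}\label{eq.a}
\log\Sigma(\sX)\le cn-\Phi+o(n).
\end{equation}

\textit{Step 3: Counting outputs.} The set $J=[0,n)\setminus I'$ consists of a possibly empty initial interval and $K$ further intervals. Let $z=ax$ with $x\in\sX$ and $a\in P_\ell$, so that $bz=au$.

If $[i,j)\subset J$, then $u$ vanishes on $(i-d,j)$, and so $bz$ vanishes on $[i+m,j)$. Given $b$, this recurrence leaves at most $q^m$ possibilities for $z|_{[i,j)}$. If $[0,j)\subset J$, then $v(z)\ge v(x)\ge j-m_0$, which leaves at most $q^{m_0}$ possibilities for $z|_{[0,j)}$. There are at most $q^{m-m_0}$ choices of $b$. In total, $z|_J$ takes at most $q^{(K+1)m}$ values.

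The cells that meet both $J$ and $I'$ have total length $O(\sqrt n\,n/s)=o(n)$, so $\xi|_J$ takes at most $q^{h|J|+o(n)}$ values. The class can therefore produce at most $q^{(K+1)m+hn+c|I'|+o(n)}$ outputs. By \eqref{eq.pPhi} and \eqref{eq.fill},
\begin{equation}\label{eq.b}
\log\Sigma(\sX)\le(K-1)m+\rho+o(n)\le\max\{K,1\}\,\rho+o(n).
\end{equation}

\textit{Step 4: Counting inputs.} Let $S$ be the set of orders $v(u-u')$, where $u\ne u'$ arise from inputs in $\sX$. Within the class, $u$ is determined by $u|_S$. The input is determined by $u$, $b$ and its last $m_0$ symbols. Hence $|\sX|\le q^{m+|S|}$.

We claim that
\begin{equation}\label{eq.sumset}
(S+V)\cap[0,n)\subset\Lambda.
\end{equation}
Let $i=v(u-u')$ and $j\in V$ with $i+j<n$. Choose $\beta$ of order $j$ in the space $B'$ that belongs to $u'$. Then $\beta u'\in\F^I$, so $\beta(u-u')\in uP_d+\F^I$. This word has order $i+j$, which proves \eqref{eq.sumset}.

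Note that $S\subset I'$. Let $[i,i')$ be one of the $K$ components of $I'$ not containing $n-1$, and let $S_i=S\cap[i,i')$. Every $u$ in the class is nonzero at $i$ and vanishes on $[i-d,i)$ and on $(i'-d,i')$. It follows that $(S_i\cup\{i\})+V\subset[i,i')$. It also follows that $(\beta u)_{i+v(\beta)}\ne0$ for every nonzero $\beta\in B$, so $i+V\subset I\subset\Lambda$. Nonempty finite sets of integers satisfy $|X+Y|\ge|X|+|Y|-1$, and $|V|=e$. Therefore
\[
|\Lambda\cap[i,i')|\ge|S_i|+e-1.
\]
Since $0\in V$, the points of $S$ in a component containing $n-1$ also lie in $\Lambda$. Thus $|\Lambda|\ge|S|+K(e-1)$. On the other hand, $uB\subset\F^I$ gives $|\Lambda|=\dim W\le|I|+\rho-m$. As $\Sigma(\sX)\le|\sX|$, we obtain
\begin{equation}\label{eq.c}
\log\Sigma(\sX)\le\sigma-Ke+o(n).
\end{equation}

\textit{Step 5: Optimization.} Let $r$ be $\log\Sigma(\sX)$ minus the largest of the $o(n)$ terms in \eqref{eq.a}, \eqref{eq.b} and \eqref{eq.c}. By \eqref{eq.a} and \eqref{eq.RK}, $r\le nC^*$ follows once we show that
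\[
\Phi\ge\ell\quad\text{or}\quad\Phi\ge cK'\ell+hr/K'\ \text{ for some integer }K'\ge1.
\]
If $r\le\rho$, then $\Phi\ge c\ell+hr$ by \eqref{eq.sigma}. Otherwise, \eqref{eq.b} gives $K\ge2$ and $\rho\ge r/K$, and \eqref{eq.c} gives
\[
\Phi\ge cr+cKe+h\rho.
\]
Recall that $e+\rho=L\ge\ell$. There are three cases.
\begin{itemize}
\item If $cK\le h$, then $\Phi\ge cr+cKL+(h-cK)r/K=cKL+hr/K$.
\item If $cK>h$ and $r\ge L$, then $\Phi\ge cL+he+h\rho=L$.
\item If $cK>h$ and $\rho<r<L$, then $cKe\ge c(L-r)+h(r-\rho)$, so $\Phi\ge cL+hr$.
\end{itemize}
This completes the proof.
\end{proof}

\begin{remark}
The codes of Theorem \ref{thm.ach} are reliable for all but a vanishing fraction of $\sS$, by Markov's inequality. The upper bounds of this paper hold a fortiori if the error probability is maximized over $\sS$. We do not prove that $C^*$ is achievable under that criterion.
\end{remark}

\section{Impact of the Noise Distribution}

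The noise in Theorem \ref{thm.conv} was constructed for the purpose. We now give conditions under which other noises have the same capacity. The first result uses a double count like that in Kaufman's projection theorem \cite{Kaufman}.

\begin{thm}\label{thm.half}
Under any $h$-steady noise, $C_{FB}\le\max\{c-\lambda,1/2\}$. In particular, if $h+\lambda\le1/2$, then
\[
C_{FB}=C_{NFB}=C^*=1-h-\lambda.
\]
\end{thm}
\begin{proof}
Let $R>c-\lambda$ be achievable, and let $T$ be the typical set of $\xi$. Let $\sE$ be the set of triples $(w,a,\xi)$ with $\xi\in T$ that lead to correct decoding. Then $|\sE|\ge q^{nR+\ell+hn-o(n)}\ge2q^n$ for large $n$. By the Cauchy--Schwarz inequality, at least $|\sE|^2q^{-n}/2$ ordered pairs of distinct triples give the same output.

The two triples in such a pair have the same message, and hence the same input $x=x(w,y)$. Thus $a\ne a'$ and $(a-a')x=\xi'-\xi$. Fix $(a,\xi,\xi')$. There are at most $q^{\ell-j}$ choices of $a'$ with $v(a-a')=j$, and for each at most $q^j$ solutions $x$. These data determine $y$, and so $w$. The number of pairs is therefore at most $\ell q^{2\ell}|T|^2$. Comparing the two counts gives $R\le1/2$. The last assertion follows from Theorem \ref{thm.ach}.
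\end{proof}

The next result shows that shift-register signaling can be exactly optimal for the binary symmetric channel.

\begin{thm}\label{thm.bsc}
Let $q=2$ and $1/2<\lambda<2/3$. There is $\delta_0(\lambda)>0$ such that, under i.i.d.\ noise with crossover probability $0<\delta\le\delta_0(\lambda)$ and entropy $h$,
\[
C_{NFB}=C^*=\frac{(1-h)(1-\lambda)}{1+h}>1-h-\lambda.
\]
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

\section{Examples}

\subsection{Example 1}
From \eqref{eq.Cstar}, $C^*>c-\lambda$ exactly when
\[
\lambda>\lambda_0=\frac{hc}{\max_{K\ge1}(K+h-cK^2)},
\]
and $R_{K+1}>R_K$ exactly when $\lambda<h/(K(K+1)+(2K+1)h)$. For $h\le2/3$, this gives
\[
C^*=\begin{cases}c-\lambda,&\lambda\le c/2,\\ c(1-\lambda)/(1+h),&\lambda\ge c/2.\end{cases}
\]
At $h=\lambda=1/2$, the uniform input achieves no positive rate (Remark \ref{rem.uniform}), while $C^*=1/6$. As $h\to1$, $\lambda_0\sim4c^2$ and the number of linear pieces of $\lambda\mapsto C^*$ grows without bound. At $h=0.9$ and $\lambda=0.1$, the uniform input again achieves nothing, while $C^*=R_2=8/145$. This is more than half of the capacity $c=0.1$ of the channel without ISI.

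\subsection{Example 2}
Let the noise be i.i.d.\ equiprobable at odd times and zero at even times. It is $1/2$-steady. If $x$ is a polynomial in $t^2$, the even outputs form a noiseless channel of half the length with half the taps. The first part of the proof of Theorem \ref{thm.ach} then gives
\[
C_{NFB}\ge(1-\lambda)/2>C^*.
\]
Hence the entropy rate does not determine the capacity. Letting $\lambda\to0$ shows that the constant $1/2$ in the upper bound of Theorem \ref{thm.half} cannot be lowered.

\section{Conclusion}

For finite-field channels with uniformly random ISI of length proportional to the block, the worst-case capacity over steady noises of a given entropy rate has been found for all parameter values. Feedback does not increase it. For long ISI, it is achieved by inputs that let the receiver learn only a part of the channel. For i.i.d.\ noise, the formula has been proved only in the ranges of Theorems \ref{thm.half} and \ref{thm.bsc}. Whether it holds for every i.i.d.\ noise, and whether feedback helps under some steady noise, remain open.

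\section{Appendix}

\subsection{Proof of Lemma \ref{lem.list}}

A vector of $\F^g$ is orthogonal to $\sC_b$ exactly when its reversal is a multiple of $b$. A nonzero polynomial of degree less than $g$ has at most $n$ divisors in $\sB$. Hence a nontrivial additive character of $\F^g$ is trivial on at most $n$ of the spaces $\sC_b$, and likewise for $\F^{Kg}$ and $\sC_b^K$. We expand functions in the orthonormal basis of characters.

Let $p_b$ be the distribution of $y=z+\xi$ given $b$, and let $\psi_b=\sqrt{p_b}$. This is a unit vector. It is invariant under translation by $\sC_b^K$, so only characters trivial on $\sC_b^K$ occur in it. Its support has at most $q^{Kg-m}$ points, so its coefficient on the trivial character is at most $q^{-m/2}$. Applying the Cauchy--Schwarz inequality to each nontrivial character,
\[
\Big\|\sum_b\psi_b\Big\|^2\le|\sB|^2q^{-m}+n|\sB|\le(n+1)|\sB|.
\]
The expected number of $b'$ with $p_{b'}(y)\ge p_b(y)$ is therefore at most
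\[
\frac1{|\sB|}\sum_{b,b'}\langle\psi_b,\psi_{b'}\rangle\le n+1.
\]

Next, let $\pi_i$ be the distribution of the $i$-th part of $\xi$, and let $\psi=\sqrt{\pi_i}$. Given $b$, the expected number of $z'\in\sC_b$ with $\pi_i(y_i-z')\ge\pi_i(y_i-z_i)$ is at most
\[
\sum_{z''\in\sC_b}\langle\psi,\psi(\cdot+z'')\rangle=q^m\sum_{\chi\text{ trivial on }\sC_b}|\hat\psi(\chi)|^2.
\]
Its average over $b$ is at most $q^m(|T_i|q^{-g}+n/|\sB|)\le1+2n^2$.

List the $n^3$ most likely values of $b$. For each of them and each $i$, list the $n^3$ most likely values of $z_i$. By Markov's inequality, the true pair is missed with probability $O(1/n)$. \qed

\subsection{Proof of Lemma \ref{lem.noise}}

The assertion on $|T_i|$ follows from Chebyshev's inequality and the union bound. Fix $x,y$, and let $Z$ be the number to be bounded. Its $j$-th moment is the sum, over $a^{(1)},\dots,a^{(j)}\in P_\ell$, of the probability that all words $y-a^{(i)}x$ lie in $T$.

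Given $a^{(1)},\dots,a^{(j-1)}$, classify $a^{(j)}$ as follows. For each cell, record the first earlier word that agrees with $y-a^{(j)}x$ on that cell, or record that there is none. There are at most $j^G$ classes. For a given class, let $I$ be the union of the cells without agreement. The new word lies in $T$ with conditional probability $q^{-c|I|}$. The class is contained in a coset of $A=\{a\in P_\ell:\supp(ax)\subset I\}$, so it contributes at most $q^{\dim A-c|I|}\le q^{f^*(x)}$.

By induction, $\mathbb E Z^{3n}\le((3n)^Gq^{f^*(x)})^{3n}$. By Markov's inequality, the claimed bound fails with probability at most $q^{-3n}$. There are $q^{2n}$ pairs $(x,y)$. \qed

\subsection{Proof of Lemma \ref{lem.shift}}

We have $A_0P_{j+1}=A_0P_j+t^jA_0$. Write $A_0P_j\cap t^jA_0=t^jA_1$ with $A_1\subset A_0$. From $j$ to $j+1$, the dimension grows by $\dim A_0-\dim A_1$. Every new point of the support lies in $j+(\supp(xA_0)\setminus\supp(xA_1))$. Hence
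\[
f(A_0P_{j+1})-f(A_0P_j)\ge f(A_0)-f(A_1)\ge0.
\]
Concavity holds because multiplication by $t$ maps $A_0P_{j+1}/A_0P_j$ onto $A_0P_{j+2}/A_0P_{j+1}$. \qed

\subsection{Proof of Lemma \ref{lem.fill}}

We first show by induction that a space $B$ of dimension $e$ with $\dim(B+tB)\le e+1$ has the form $\phi P_e$. This is clear for $e=1$. For $e>1$, the space $B_1=\{\beta\in B:t\beta\in B\}$ has dimension at least $e-1$. It contains no element of $B$ of largest degree, so its dimension is exactly $e-1$. Since $B_1+tB_1\subset B$, the induction hypothesis gives $B_1=\phi P_{e-1}$, and then $B=\phi P_e$.

Under the assumptions of the lemma, $B=\phi P_e$ forces $B=P_d$. So if $k>0$, then $BP_2$ has codimension at most $k-1$ in $P_{d+1}$. It again has greatest common divisor $1$, and it contains a polynomial of degree $d$. The lemma follows by iteration. \qed

\subsection{Proof of Theorem \ref{thm.bsc}}

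Let $h_b$ be the binary entropy function. We use Mrs.\ Gerber's Lemma \cite{WZ}: if $Z\in\F_2^g$ has $H(Z)\ge gh_b(\theta)$ with $\theta\le1/2$, then adding $g$ independent noise bits gives entropy at least $gh_b(\theta+\delta-2\theta\delta)$. Apply it repeatedly, with a change of basis each time. A sum of $k$ independent terms, each an invertible linear image of $g$ noise bits, then has entropy at least $gh_k$, where $h_k$ is the entropy of the sum of $k$ noise bits. As $\delta\to0$, $h_k/h\to k$. We take $\delta_0$ small enough that
\begin{equation}\label{eq.mgl}
h_2\ge1.9h,\qquad h_{40}\ge31h,
\end{equation}
and that the other smallness conditions on $h$ below hold; they depend only on $\lambda$. The number $\epsilon>0$ is chosen after $\delta$, and the constants in $O(\epsilon n)$ may depend on $\delta$ and $\lambda$.

\textit{Step 1: Reduction to a count.} By Theorem \ref{thm.ach}, it suffices to show that no $R>R_1$ is achievable. Suppose otherwise. After expurgation, the codewords are distinct, have vanishing error probability and have a common order. Shift them to the left so that $x_0=1$; the receiver can simulate the previous output.

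For a subspace $U\subset P_\ell$, let $E_x(U)=H(a|ax+\xi)$ with $a$ uniform on $U$. Since $\sS$ is a coset of a hyperplane of $P_\ell$,
\[
H(Y|X=x)\ge\ell+hn-E_x(P_\ell)-1.
\]
Fano's inequality gives $H(Y|X)\le n-nR+o(n)$. By Markov's inequality, a fraction at least $1/(n+1)$ of the codewords has $H(Y|X=x)\le H(Y|X)+1$. Using \eqref{eq.RK}, we find $2^{nR-o(n)}$ inputs with $x_0=1$ and
\begin{equation}\label{eq.E}
E_x(P_\ell)\ge h(\ell-nR_1).
\end{equation}
We show that there are at most $2^{nR_1+O(\epsilon n)}$ such inputs, a contradiction for small $\epsilon$.

\textit{Step 2: Removing the decodable factor.} Among the spaces $U=bP_{\ell-m}$ with $b\ne0$ and $\deg b\le m\le\ell$, choose one that maximizes $E_x(U)+\epsilon m$. Write $b=t^jb'$ with $j=v(b)$, and set
\[
d=\ell-m,\qquad N=n-j,\qquad u=b'x\bmod t^N.
\]
We may fix $m$ and $j$, at the cost of a polynomial factor. Each $u$ arises from at most $2^m$ inputs.

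From now on, words have length $N$. We have $E_x(U)=H(a|au+\xi)$ with $a$ uniform on $P_d$. Since $u_0=1$, the first $d$ symbols of $au$ determine $a$, and the remaining symbols are obtained from them by a matrix $M$. Define
\begin{equation}\label{eq.eta}
\eta=hd-E_x(U)=H(\xi\bmod uP_d)-h(N-d)=I\big(\xi|_{[0,d)};\,M\xi|_{[0,d)}+\xi|_{[d,N)}\big).
\end{equation}
Maximality gives $E_x(U)\ge E_x(P_\ell)-\epsilon n$, so by \eqref{eq.E},
\begin{equation}\label{eq.budget}
m+\eta/h\le nR_1+\epsilon n/h.
\end{equation}
Since $\eta\ge0$ and $R_1<1-\lambda$, we have $d\ge(2\lambda-1)n$ for small $\epsilon$. Also, $N-d\ge n-\ell$.

\textit{Step 3: Two sparse multiples of $u$.} Let $a'$ be a conditionally independent copy of $a$ given $au+\xi$, and let $\alpha=a-a'$. Then $\alpha u$ is the difference of two words, each distributed as the noise. For $U_1=b_1P_{d-m_1}$ with $b_1\ne0$, $\deg b_1\le m_1\le d$ and $m_1\ge\epsilon n$,
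\[
-\log\Pr\{\alpha\in U_1|\xi\}=\log\sum_{\phi\in P_d}p_\xi(\xi+\phi u)-\log\sum_{\phi\in U_1}p_\xi(\xi+\phi u).
\]
The mean of this quantity is $E_x(U)-E_x(bU_1)$, which is at least $\epsilon^2n$ by maximality. Flipping one noise bit changes it by at most $2\log(1/\delta)$. The bounded differences inequality \cite{McDiarmid} shows that $\Pr\{\alpha\in U_1\}$ is exponentially small in $n$, uniformly in $U_1$.

Take two independent copies of $\alpha$, and recall that a nonzero polynomial of degree less than $n$ has $2^{o(n)}$ divisors. By the union bound, there exist $\alpha_1,\alpha_2\in P_d$ with
\[
v(\alpha_1)\le\epsilon n,\qquad\deg\alpha_1\ge d-\epsilon n-1,\qquad\deg\gcd(\alpha_1,\alpha_2)\le\epsilon n,
\]
such that each $z_i=\alpha_iu$ has weight at most $4\delta|J|$ on every interval $J$ of length at least $\epsilon n$. Fix such a pair for each $u$. For any given interval $J$, the word $z_i|_J$ takes at most $2^{4h|J|+\epsilon n}$ values as $u$ varies.

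\textit{Step 4: A rough count.} Suppose that $u$ and $u'$ have the same $(z_1,z_2)$. Then $\alpha_1\alpha_2'-\alpha_2\alpha_1'$ is a multiple of $t^N$ of degree less than $2d$. As a linear function of $(\alpha_1',\alpha_2')\in P_d^2$, it has a kernel of dimension $O(\epsilon n)$, consisting of multiples of $(\alpha_1,\alpha_2)/\gcd(\alpha_1,\alpha_2)$. Moreover, $\alpha_1'$ and $z_1$ determine $u'$ up to $\epsilon n$ bits. The number of $u$ is therefore at most
\[
2^{8hn+\max\{2d-N,0\}+O(\epsilon n)}.
\]
If $2d>N$, use $m+2d-N\le2\ell-n$. Since $\lambda<2/3$, we have $2\lambda-1+8h\le R_1$ for small $h$, and the required bound on the number of inputs follows. It also follows if $2d\le N$ and $m\le nR_1-8hn$. In the remaining case, \eqref{eq.budget} gives $\eta\le9h^2n$ for small $\epsilon$.

\textit{Step 5: $u$ is nearly rational.} Let $D$ be the rank of $M$. Keeping only the rows of an invertible $D\times D$ submatrix in \eqref{eq.eta} gives
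\begin{equation}\label{eq.rank}
\eta\ge D(h_2-h)\ge0.9hD.
\end{equation}
Thus $D\le10hn$, so $41D\le d$ and $4D<N-d$ for small $h$.

The space $\{a\in P_d:\supp(au)\subset[0,d)\}$ has dimension $d-D$. Write it as $\beta_0B$, where $\beta_0$ is its greatest common divisor, and let $d'-1$ be the largest degree in $B$. Then $\deg\beta_0\le d-d'\le D$, and $B$ has codimension $k\le D$ in $P_{d'}$. By Lemma \ref{lem.fill}, $\beta_0uP_{d'+k}$ is supported in $[0,d+k)$. Since $d+k<N$, the word $\beta_0u$ has degree at most $d-d'\le D$. Cancelling common factors, we obtain
\[
u=\gamma/\beta+t^{N-D}\omega\pmod{t^N},
\]
where $\gamma,\beta$ are coprime, have constant term $1$ and degree at most $D$, and $\omega\in P_D$. Fix $D$, and let $g=\deg\gamma$.

\textit{Step 6: The case $g\ge D/10$.} There are at most $2^{3D}$ such $u$. By \eqref{eq.budget}, it suffices to show that $\eta\ge3hD$. Keep only the first $N'=N-D$ outputs, which cannot increase $\eta$. By \eqref{eq.eta}, $\eta\ge H(\Gamma)-h(N'-d)$, where $\Gamma$ is the coset of $\beta\xi\bmod t^{N'}$ modulo $\gamma P_d$.

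Let $\xi'$ consist of the first $d-D$ noise bits and $\xi''$ of the others. The coefficients of $\beta\xi$ in $[d+g,N')$ are a function of $\Gamma$ and also a function of $\xi''$. Their entropy is at least $h(N'-d-g)$, since each involves a new noise bit. Given $\xi''$, the coset $\Gamma$ determines $\xi'\bmod\gamma$. As $d-D\ge40g$ and $t$ is invertible modulo $\gamma$, this residue has entropy at least $gh_{40}$. By \eqref{eq.mgl},
\[
\eta\ge g(h_{40}-h)\ge30hg\ge3hD.
\]

\textit{Step 7: The case $g<D/10$.} There are at most $2^{D/10}$ choices of $\gamma$. From position $d+D$ on, the series $\alpha_i\gamma/\beta$ is the expansion of a proper fraction with reduced denominator $\beta/\gcd(\beta,\alpha_i)$. This fraction is determined by its first $2D$ coefficients, which are $z_i|_{[d+D,d+3D)}$. The least common multiple of the two reduced denominators is $\beta/\gcd(\beta,\alpha_1,\alpha_2)$. Hence these two windows determine $\beta$ up to $\epsilon n$ bits.

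The first window also determines $\alpha_1\gamma/\beta$ on $[N-D,N)$, so $z_1|_{[N-D,N)}$ gives $\alpha_1\omega\bmod t^D$. Given $\gamma$ and $\beta$, the window $z_1|_{[0,D)}$ gives $\alpha_1\bmod t^D$. Thus $\omega$ is determined up to $\epsilon n$ bits. The four windows have total length $6D$, so for small $h$ the number of $u$ is at most
\[
2^{D/10+24hD+O(\epsilon n)}\le2^{0.9D+O(\epsilon n)}.
\]
By \eqref{eq.rank} and \eqref{eq.budget}, the number of inputs is again at most $2^{nR_1+O(\epsilon n)}$. \qed

\end{document}
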